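\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{latexsym,amsfonts,amsmath,amssymb}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\def\RR{\mathbb{R}}
\def\II{\mathbb{I}}
\def\EE{\mathsf{E}}
\def\Var{\mathrm{Var}}

\begin{document}

\title{Hard constraints in the optimal impulse control of $N$ systems:\\ the order of the duality gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent\textbf{Abstract}. This paper deals with $N$ deterministic, possibly all different, impulsively controlled systems whose total load must stay below a capacity at every moment of continuous time. We assume that impulse costs are separated from zero, that the loads are bounded and have bounded variation per unit time along the flows, and that the systems can be put, at a bounded cost rate, into safe modes which leave spare capacity of order $N$. For discounted costs, we prove that the optimal value exceeds the value of the convex relaxation by $O(\log N)$; in semicontinuous models the latter equals the dual value. The order $\log N$ is attained already for identical systems and one resource. For long-run average costs and controllable systems, the gap to the dual program with constant prices is $O(N^{1/3})$, and it can be as large as $c(N/\log N)^{1/3}$. As an example, we show that for fluid queues with comparable parameters sharing a buffer the average-cost gap is of order one.

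\bigskip

\section{Introduction}\label{s1}

This paper is concerned with $N$ deterministic systems, each of which moves along its own (semi)flow and is controlled by impulses. The systems interact in one way only: they draw on $J$ common resources, and their total load must not exceed the capacity at any moment of time. Such a constraint is called hard. Queues sharing a buffer and items sharing a warehouse are typical instances. If the resources are given prices, the problem splits into $N$ unconstrained impulse control problems. We ask how far the resulting dual value can be from the true optimal value.

Our starting point is the work of Piunovskiy and Zhang \cite{pz}, which continues \cite{pz1}. There, one system is subject to $J$ constraints on discounted total costs. Under suitable conditions, including a positive lower bound on the impulse cost, they show that the dual functional can be computed by dynamic programming, that there is no duality gap, and that a mixture of $J+1$ deterministic stationary strategies is optimal. In a population of systems, a mixture can be implemented by splitting the population, and a constraint on a total cost serves as a substitute for a capacity constraint, in the manner of Whittle \cite{whittle}. For a model of congestion control with identical users, Avrachenkov, Piunovskiy and Zhang \cite{apz} justified this substitution as $N\to\infty$. It is natural to ask how accurate the dual approach is for general flows and for systems which differ from each other. The difficulty is that there is one constraint for each moment of time. The theorems of Carath\'eodory and of Shapley and Folkman then give no information, while sampling the strategies independently from the optimal mixtures leaves, in general, fluctuations of order $\sqrt N$.

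The aim of this paper is to determine the worst-case order of the gap. Our standing assumptions are a positive lower bound on impulse costs, bounded loads with bounded variation per unit time along the flows, and a Slater-type condition requiring a safe strategy from every state (Conditions \ref{c1} and \ref{c2}). The optimal values are typically of order $N$, and the results are as follows.
\begin{itemize}
\item In the discounted model, deterministic strategies satisfy the hard constraint exactly and cost only $O(\log N)$ more than the convex relaxation. In semicontinuous models, the value of the relaxation is that of the dual program with time-dependent prices (Theorem \ref{tD}). There is one fixed semicontinuous system for which $N$ identical copies have a gap of order $\log N$ (Theorem \ref{tDlow}).
\item In the long-run average model with controllable systems (Condition \ref{c4}), $J$ constant prices suffice up to an error $O(N^{1/3})$ (Theorem \ref{tA}). The exponent $1/3$ cannot be lowered (Theorem \ref{tAlow}). Our upper and lower bounds here differ by the factor $(\log N)^{1/3}$, and we do not know which of them is exact.
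\end{itemize}
Both upper bounds rest on a statement of Shapley--Folkman type for functions of bounded variation (Theorem \ref{tR}). The lower bound on the impulse cost, which in \cite{pz} makes the occupation measures finite, is used here to bound the variation of the load.

The tools come from discrepancy theory. Theorem \ref{tR} adapts the chaining argument for the discrepancy of permutations of Spencer, Srinivasan and Tetali \cite{sst}, see also \cite{bohus}. It combines this argument with the partial colouring lemma of Lovett and Meka \cite{lm} and with successive halving, as in \cite{lsv}. The system in Theorem \ref{tDlow} is built on the three permutations of Newman, Neiman and Nikolov \cite{nnn}, and its analysis uses ideas from the simplified proof of Franks \cite{franks}. A similar link between permutations and rounding appears in bin packing \cite{epr,nnn}.

We now comment on the other related literature.
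\begin{itemize}
\item Duality gaps of separable nonconvex programs were estimated in \cite{ae,blsp,ub,kca}, and exact feasibility was obtained by tightening the constraints in \cite{vuj}. In these works the number of coupling constraints is finite and enters the estimates; in a scheduling problem it is proportional to the number of time steps. In \cite{blopw} the aggregate may be infinite-dimensional, but the coupling is through a smooth cost.
\item For weakly coupled Markov decision processes in discrete time with average reward, the total gap was shown to be $O(\sqrt N)$ for heterogeneous arms in \cite{zhw}, and $O(1)$ for identical arms in \cite{hong}, each under assumptions of its own. Those models are stochastic and have finitely many states, so that neither they nor ours contain the other.
\item After time reversal, the example in Section \ref{s6} is the multi-item inventory problem with a shared warehouse. The dual value is a classical lower bound for it, known to be accurate within the factor $2$, see \cite{anily,gqs}.
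\end{itemize}

The material is arranged in the following way. The model is described in Section \ref{s2}, and the relaxed and dual programs in Section \ref{s3}. Section \ref{s4} contains the conditions and the rounding theorem. The main results are stated in Section \ref{s5}, and the example is solved in Section \ref{s6}. The remaining proofs are collected in Section \ref{s7}.

We close with some notation. Inequalities between vectors are componentwise, and adding a number to a vector means adding it to each component. For $f:\RR\to\RR^J$, we put $\|f\|:=\sup_t\max_j|f_j(t)|$ and denote by $\Var(f)$ the sum of the total variations of the components. For $L\ge1$, ${\cal F}(L)$ is the set of right-continuous functions $f:\RR\to[-1,1]^J$ which vanish on $(-\infty,0)$ and satisfy $\Var(f)\le L$. A \emph{slot} is an interval $[k,k+1)$ with $k\in\{0,1,\dots\}$.

\section{Model description}\label{s2}

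For each $n=1,\dots,N$, system $n$ is given by the following elements, all the mappings being measurable:
\begin{itemize}
\item Borel state and action spaces ${\bf X}^n$ and ${\bf A}^n$, and an initial state $x^n_0$;
\item a flow $\phi^n:{\bf X}^n\times[0,\infty)\to{\bf X}^n$ with $\phi^n(x,0)=x$ and $\phi^n(x,s+t)=\phi^n(\phi^n(x,s),t)$;
\item the state $l^n(x,a)$ which results from applying the impulse $a$ at $x$;
\item a running cost rate $C^{g,n}(x)\in[0,\infty]$ and an impulse cost $C^{I,n}(x,a)\in[0,\infty]$;
\item a load $r^n(x)\in[0,1]^J$.
\end{itemize}
The superscript $n$ is dropped when only one system is under discussion.

Let $\Omega:=([0,\infty]\times{\bf A})^\infty$. For a starting state $x_0$ and $\omega=((\theta_i,a_i))_{i\ge1}\in\Omega$, put $t_0:=0$, $t_i:=\theta_1+\dots+\theta_i$, and $x_i:=l(\phi(x_{i-1},\theta_i),a_i)$ whenever $t_i<\infty$. We call $\omega$ a (deterministic) \emph{strategy} if $t_i\to\infty$. The starting state is $x^n_0$ unless another one is indicated. The trajectory is $x(t):=\phi(x_i,t-t_i)$ for $t_i\le t<t_{i+1}$. The load and the cost measure are
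$$r(\omega,t):=r(x(t)),\qquad c(\omega,I):=\int_IC^g(x(t))dt+\sum_{i\ge1:\,t_i\in I}C^I(\phi(x_{i-1},\theta_i),a_i),\quad I\subseteq[0,\infty).$$
We write $x^-(t)$ for the state at time $t$ before the impulses at that moment: $x^-(0):=x_0$, and $x^-(t):=\phi(x_i,t-t_i)$ for $t_i<t\le t_{i+1}$. For $t>0$ it belongs to ${\bf X}_+:=\{\phi(x,s):x\in{\bf X},\,s>0\}$. The part of a strategy on an interval $[a,b)$ is called a \emph{segment} of length $b-a$ from $x^-(a)$ to $x^-(b)$. Segments with matching end states can be concatenated.

Given a capacity $d\in\RR^J_+$, the hard constraint reads
\begin{equation}\label{hard}
\sum_{n=1}^Nr^n(\omega^n,t)\le d\quad\mbox{for all }t\ge0.
\end{equation}
For a discount rate $\alpha>0$, put ${\cal V}^n(\omega):=\int_{[0,\infty)}e^{-\alpha t}c^n(\omega,dt)$. We study two problems, both over strategies $\omega^1,\dots,\omega^N$:
\begin{eqnarray}
&&\mbox{Minimize }\ \sum_{n=1}^N{\cal V}^n(\omega^n)\ \mbox{ subject to (\ref{hard});}\label{PD}\\
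&&\mbox{Minimize }\ \limsup_{T\to\infty}\frac1T\sum_{n=1}^Nc^n(\omega^n,[0,T))\ \mbox{ subject to (\ref{hard}).}\label{PA}
\end{eqnarray}
The optimal value of a problem is denoted by $val(\cdot)$.

\section{Relaxed problem and dual programs}\label{s3}

A \emph{mixture} for system $n$ is a probability measure $p^n$ on $\Omega^n$ concentrated on strategies. The convex relaxation of problem (\ref{PD}) is
\begin{equation}\label{PR}
\mbox{Minimize }\sum_{n=1}^N\int{\cal V}^n\,dp^n\ \mbox{ over mixtures, subject to }\ \sum_{n=1}^N\int r^n(\omega,t)p^n(d\omega)\le d,\quad t\ge0.
\end{equation}
For a bounded measurable price $g:[0,\infty)\to\RR^J_+$, let
$$W^n_g:=\inf_\omega\left\{{\cal V}^n(\omega)+\int_0^\infty e^{-\alpha t}\langle g(t),r^n(\omega,t)\rangle dt\right\}.$$
This is the value of an unconstrained impulse control problem for system $n$ alone. The dual program is
\begin{equation}\label{DD}
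\mbox{Maximize over }g(\cdot):\quad h(g):=\sum_{n=1}^NW^n_g-\int_0^\infty e^{-\alpha t}\langle g(t),d\rangle dt.
\end{equation}
For constant prices, $h$ is a dual functional of the kind studied in \cite{pz}.

In the average model we use constant prices only. For $g\in\RR^J_+$, let
$$\rho^n(g):=\inf_\omega\liminf_{T\to\infty}\frac1T\left\{c^n(\omega,[0,T))+\int_0^T\langle g,r^n(\omega,t)\rangle dt\right\}.$$
The dual program is
\begin{equation}\label{DA}
\mbox{Maximize over }g\in\RR^J_+:\quad\bar h(g):=\sum_{n=1}^N\rho^n(g)-\langle g,d\rangle.
\end{equation}
Multiplying the constraints by the prices and integrating gives weak duality:
\begin{equation}\label{weak}
0\le val(\ref{DD})\le val(\ref{PR})\le val(\ref{PD}),\qquad 0\le val(\ref{DA})\le val(\ref{PA}).
\end{equation}

\section{Facts and preliminaries}\label{s4}

\subsection{Conditions on the model}

The positive constants $\delta,\kappa,B,\eta$ below are the same for all the systems.

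\begin{condition}\label{c1}
\begin{itemize}
\item[(a)] $C^{I,n}(x,a)\ge\delta$ for all $n,x,a$.
\item[(b)] For all $n,x,j$, the function $t\mapsto r^n_j(\phi^n(x,t))$ is right-continuous, and its variation on $[0,1]$ is at most $\kappa$.
\end{itemize}
\end{condition}

If a strategy has at most $K$ impulses in a slot $I$, then its load on $I$ consists of at most $K+1$ stretches of flow. Hence, under Condition \ref{c1}(b),
\begin{equation}\label{var}
\Var\big(r(\omega,\cdot)\II_I\big)\le\kappa_K:=J(K+2)(\kappa+1).
\end{equation}

\begin{condition}[Slater-type condition]\label{c2}
There are vectors $\bar r^n\in[0,1]^J$ with $\sum_n\bar r^n\le d-\eta N$ and the following property. For each $n$ and each $x\in{\bf X}^n$, some strategy $\omega$ starting from $x$ satisfies $r^n(\omega,t)\le\bar r^n$ for all $t\ge0$ and $c^n(\omega,I)\le B$ for all slots $I$. Such a strategy is called safe.
\end{condition}

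Under this condition all the values in (\ref{weak}) are finite. The next condition is the counterpart of Condition 1 of \cite{pz}.

\begin{condition}\label{c3}
For each $n$, the space ${\bf A}^n$ is compact, $\phi^n$ and $l^n$ are continuous, and $C^{g,n}$, $C^{I,n}$, $r^n_1,\dots,r^n_J$ are lower semicontinuous.
\end{condition}

\subsection{Rounding of mixtures with bounded variation}

The only non-classical result which we use without proof is the following.

\begin{proposition}\label{pLM}
Let $v_1,\dots,v_q\in\RR^m$, $y\in[-1,1]^m$, and let $\lambda_1,\dots,\lambda_q\ge0$ satisfy $\sum_ie^{-\lambda_i^2/16}\le m/16$. Then there is $z\in[-1,1]^m$ with at least $m/2$ coordinates equal to $\pm1$ such that $|\langle z-y,v_i\rangle|\le\lambda_i\|v_i\|_2$ for all $i$.
\end{proposition}

This is Theorem 4 in the arXiv version of \cite{lm}. There the coordinates are arbitrarily close to $\pm1$, and the above form follows by compactness.

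\begin{lemma}\label{lPC}
There is an absolute constant $C_0$ with the following property. For all $u_1,\dots,u_m\in{\cal F}(L)$, $c\in\RR^m$ and $y\in[-1,1]^m$, there is $z\in[-1,1]^m$ with at least $m/2$ coordinates equal to $\pm1$ such that
$$\langle c,z\rangle\le\langle c,y\rangle,\qquad\Big\|\sum_{n=1}^m(z_n-y_n)u_n\Big\|\le C_0\sqrt L.$$
\end{lemma}

Let $({\bf Y}_n,p_n)$, $n=1,\dots,m$, be Borel probability spaces. Suppose each $y\in{\bf Y}_n$ has a nonnegative \emph{profile} $f_n(y)\in{\cal F}(L)$ and a nonnegative cost $c_n(y)$. We assume that $f_n(y)(t)$ is measurable in $y$ for each $t$, and that $c_n$ is $p_n$-integrable. For a probability measure $p$ on ${\bf Y}_n$, write $f_n(p)$ and $c_n(p)$ for the means.

\begin{theorem}\label{tR}
In this setting, the following assertions hold with an absolute constant $C_1$.
\begin{itemize}
\item[(a)] There are finitely supported probability measures $q_n$ on ${\bf Y}_n$, at least $m/2$ of which are Dirac measures, such that
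$$\sum_nc_n(q_n)\le\sum_nc_n(p_n),\qquad\Big\|\sum_nf_n(q_n)-\sum_nf_n(p_n)\Big\|\le C_1\sqrt L.$$
\item[(b)] There are points $y_n\in{\bf Y}_n$ such that
$$\sum_nc_n(y_n)\le\sum_nc_n(p_n),\qquad\Big\|\sum_nf_n(y_n)-\sum_nf_n(p_n)\Big\|\le C_1\sqrt L\,\log_2(2m).$$
\end{itemize}
\end{theorem}

\section{Main results}\label{s5}

\subsection{Discounted model}

\begin{theorem}\label{tD}
Suppose Conditions \ref{c1} and \ref{c2} are satisfied.
\begin{itemize}
\item[(a)] There is a constant $C$, depending only on $\alpha,\delta,\kappa,B,\eta$, such that
$$val(\ref{PR})\le val(\ref{PD})\le val(\ref{PR})+C\sqrt J\,\log(2N).$$
\item[(b)] If Condition \ref{c3} holds as well, then problem (\ref{PR}) has an optimal solution, and $val(\ref{PR})=val(\ref{DD})$. Thus the duality gap of problem (\ref{PD}) is at most $C\sqrt J\log(2N)$.
\end{itemize}
\end{theorem}

No bound on the number of impulses and no minimal time between them is imposed. The next theorem shows that the logarithm cannot be removed.

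\begin{theorem}\label{tDlow}
Let $J=1$ and $\alpha=1$. There is a system with a compact state space and bounded costs, satisfying Conditions \ref{c1} and \ref{c3}, with the following property. Take $N\ge3$ copies of it, and put $k:=\lfloor\log_3N\rfloor$ and $d:=3^k/8$. Then Condition \ref{c2} holds with $\eta=1/24$ and $B=10e^3$, and
$$val(\ref{PD})-val(\ref{PR})\ge\frac{k-1}{13}.$$
\end{theorem}

\begin{remark}
Consider a single system satisfying Conditions \ref{c1} and \ref{c2}, whose \emph{mean} load must be at most $d$ at every moment. Apply Theorem \ref{tD}(a) to $N$ copies of it with capacity $Nd$. It follows that an equally weighted mixture of $N$ deterministic strategies is feasible and $O(N^{-1}\log N)$-optimal. This is an approximate counterpart, for a continuum of constraints, of the $(J+1)$-mixed strategies in \cite{pz}. Unlike there, the strategies need not be stationary.
\end{remark}

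\subsection{Long-run average model}

Without discounting, the load has to be kept uniformly close to its target over an infinite horizon. We achieve this by moving the systems from one trajectory to another from time to time, which requires controllability.

\begin{condition}\label{c4}
For all $n$, $x\in{\bf X}^n$ and $y\in{\bf X}^n_+$, there is a segment of length $1$ from $x$ to $y$ whose (undiscounted) cost is at most $B$. It is called a steering segment.
\end{condition}

The length $1$ only fixes the unit of time. Nothing is required of the load during steering.

\begin{theorem}\label{tA}
Suppose Conditions \ref{c1}, \ref{c2} and \ref{c4} are satisfied. Then there is a constant $C$, depending only on $\delta,\kappa,B,\eta$, such that
$$val(\ref{DA})\le val(\ref{PA})\le val(\ref{DA})+C\sqrt J\,N^{1/3}.$$
\end{theorem}

If (\ref{hard}) is replaced by the $J$ functional constraints $\limsup_T\frac1T\int_0^T\sum_nr^n_j(\omega^n,t)dt\le d_j$, the optimal value lies between $val(\ref{DA})$ and $val(\ref{PA})$. Theorem \ref{tA} therefore bounds the error of this replacement, too.

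\begin{theorem}\label{tAlow}
There is an absolute constant $c>0$ such that, for each sufficiently large $N$, there are $N$ systems with $J=1$ which satisfy Conditions \ref{c1}, \ref{c2} and \ref{c4} with $\delta=\kappa=1$, $B=2$, $\eta=1/4$, and for which
$$val(\ref{PA})-val(\ref{DA})\ge c\,(N/\log N)^{1/3}.$$
\end{theorem}

The systems in Theorem \ref{tAlow} differ from each other and depend on $N$. Their loads are step functions, and Condition \ref{c3} is not claimed for them.

\section{Illustrative example: fluid queues sharing a buffer}\label{s6}

In the systems behind Theorems \ref{tDlow} and \ref{tAlow}, even a small change of timing has a fixed price. When small changes are cheap, the gap can be smaller. We show this for the fluid queue considered in \cite{pz}, with the average criterion.

\begin{example}\label{ex}
Queue $n$ has the state space $[0,\infty)$ and the flow $\phi^n(x,t)=x+\lambda_nt$, and it is initially empty. An impulse empties it at the price $K_n$, and there is no running cost. The load is the content $r^n(x)=x$, and $d$ is the size of the common buffer. We assume that $\lambda_n$, $K_n$ and $d/N$ lie in $[1/\beta,\beta]$ for some $\beta\ge1$.
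\end{example}

The loads are not normalized here, and we treat the example directly.

\par\noindent\textbf{Dual program.} For a price $g>0$, put $\theta_n:=\sqrt{2K_n/(g\lambda_n)}$. A cycle of length $\ell$ between two emptyings of queue $n$ has the priced cost
\begin{equation}\label{cyc}
K_n+\frac{g\lambda_n\ell^2}2=g\lambda_n\theta_n\ell+\frac{g\lambda_n}2(\ell-\theta_n)^2.
\end{equation}
Hence $\rho^n(g)=g\lambda_n\theta_n=\sqrt{2gK_n\lambda_n}$. From now on, $g$ is the maximizer of $\bar h$, for which
$$g=\frac1{2d^2}\Big(\sum_n\sqrt{K_n\lambda_n}\Big)^2,\qquad\sum_n\frac{\lambda_n\theta_n}2=d,\qquad v:=val(\ref{DA})=gd=\sum_n\frac{K_n}{\theta_n}.$$
The numbers $g$ and $\theta_n$ are bounded above and away from zero in terms of $\beta$.

\par\noindent\textbf{Step 1: the excess cost.} Suppose the constraint is respected. Let the $i$-th impulse be applied at time $t_i$ to queue $n_i$ and end a cycle of length $\ell_i$. Let $z(t)\in[0,d]$ be the free space in the buffer, and $\Lambda:=\sum_n\lambda_n$. In this section $O(1)$ denotes terms bounded in $I$. No cycle of queue $n$ is longer than $d/\lambda_n$, so summation of (\ref{cyc}) gives
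\begin{equation}\label{exc}
\sum_{i\le I}K_{n_i}=vt_I+g\int_0^{t_I}z(t)dt+\frac g2\sum_{i\le I}\lambda_{n_i}(\ell_i-\theta_{n_i})^2+O(1).
\end{equation}
The function $z^2$ starts from its largest value $d^2$ and decreases at the rate $2\Lambda z$. At the $i$-th impulse it increases by at least $(\lambda_{n_i}\ell_i)^2$, with equality if the buffer is full. Therefore
\begin{equation}\label{slack}
\int_0^{t_I}z(t)dt\ge\frac1{2\Lambda}\sum_{i\le I}(\lambda_{n_i}\ell_i)^2,
\end{equation}
with equality up to $O(1)$ if impulses are applied only when the buffer is full. Now $\lambda_n\le\Lambda$ and $\ell^2+(\ell-\theta)^2\ge\ell\theta/2$. Thus (\ref{exc}) and (\ref{slack}) yield
$$val(\ref{PA})\ge v+\frac g{4\Lambda}\sum_n\lambda_n^2\theta_n.$$
This bound is close to the estimates of the peak inventory in \cite{anily,gqs}.

\par\noindent\textbf{Step 2: the strategy.} Fix phases $\varphi_n$, and consider the nominal calendar in which queue $n$ is emptied at the moments $\varphi_n+\theta_n\mathbb Z$. Let $s_1<s_2<\dots$ be its positive moments, assumed distinct, and let $n_1,n_2,\dots$ be the corresponding queues. The strategy keeps this order but not these times: \emph{whenever the buffer is full, empty the next queue in the list}.

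Let $u_n$ be the actual time of the last emptying of queue $n$ minus the corresponding nominal time. Initially these two times are $0$ and the last nonpositive nominal moment. Put $\bar u:=\sum_n\lambda_nu_n/\Lambda$. Let $Y_i$ be the total content in the nominal calendar just before $s_i$, and put $\varepsilon_i:=(d-Y_i)/\Lambda$. The actual content just before $t_i$ is $d$. Subtracting the two contents, we obtain $t_i-s_i=\bar u+\varepsilon_i$.

Thus the $i$-th impulse changes $u_{n_i}$ from its old value, written as $\bar u+e_i$, to $\bar u+\varepsilon_i$, and $\ell_i-\theta_{n_i}=\varepsilon_i-e_i$. The nonnegative quantity $\min_w\sum_n\lambda_n(u_n-w)^2$, in which the minimum is attained at $w=\bar u$, increases at this step by at most $\lambda_{n_i}(\varepsilon_i^2-e_i^2)$. Hence $\sum_{i\le I}\lambda_{n_i}e_i^2\le\sum_{i\le I}\lambda_{n_i}\varepsilon_i^2+O(1)$, and
\begin{equation}\label{energy}
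\sum_{i\le I}\lambda_{n_i}(\ell_i-\theta_{n_i})^2\le4\sum_{i\le I}\lambda_{n_i}\varepsilon_i^2+O(1).
\end{equation}

\par\noindent\textbf{Step 3: its cost.} The left-hand side of (\ref{exc}) equals $vs_I+O(1)$. Use $v=gd$, the equality case of (\ref{slack}), the inequality $\ell^2\le2\theta^2+2(\ell-\theta)^2$, and (\ref{energy}). This gives
$$d\,(s_I-t_I)\le\sum_{i\le I}\left(\frac{\lambda_{n_i}^2\theta_{n_i}^2}\Lambda+6\lambda_{n_i}\varepsilon_i^2\right)+O(1).$$
Choose the phases independently and uniformly in $[0,\theta_n)$. Then the calendar is stationary, and almost surely it has no ties. By the ergodic theorem, the last sum divided by $s_I$ converges almost surely to a limit $A$. At a nominal moment of queue $n$, the other nominal contents are independent and uniform on $[0,\lambda_m\theta_m]$. Therefore
$$\EE A=\sum_n\left\{\frac{\lambda_n^2\theta_n}\Lambda+\frac{6\lambda_n}{\theta_n\Lambda^2}\Big(\frac{\lambda_n^2\theta_n^2}4+\sum_{m\ne n}\frac{\lambda_m^2\theta_m^2}{12}\Big)\right\}\le A_0,$$
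where $A_0$ depends only on $\beta$. Fix phases with $A\le A_0$.

If $d\ge2A_0$, then $\liminf_It_I/s_I\ge1-A_0/d\ge1/2$. So $t_I\to\infty$, and the average cost is at most $v/(1-A_0/d)\le v+2gA_0$. If $d<2A_0$, empty queue $n$ every $\theta_n/2$ time units instead. This is feasible and costs $2v\le v+2gA_0$. We have proved the following statement.

\begin{theorem}\label{tQ}
In Example \ref{ex}, there are positive constants $c$ and $C$, depending only on $\beta$, such that
$$c\le val(\ref{PA})-\frac1{2d}\Big(\sum_{n=1}^N\sqrt{K_n\lambda_n}\Big)^2\le C.$$
\end{theorem}

\section{Proofs of the statements}\label{s7}

\par\noindent\textit{Proof of Lemma \ref{lPC}.} If $m<32$, take $z_n=-1$ when $c_n\ge0$ and $z_n=1$ otherwise; the error is at most $64$. Now let $m\ge32$. Let $\Gamma\subseteq[-1,1]^m$ be the set of all the vectors $v_j(t):=(u_{1,j}(t),\dots,u_{m,j}(t))$. We have to bound $|\langle z-y,v\rangle|$ for $v\in\Gamma$.

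Let $s_j(t)$ be the sum over $n$ of the variations of $u_{n,j}$ on $(-\infty,t]$. Then
$$\|v_j(t)\|_1\le s_j(t),\qquad\|v_j(t)-v_j(t')\|_1\le|s_j(t)-s_j(t')|,\qquad\sum_js_j(\infty)\le Lm.$$
Put $\ell_k:=128L2^{-k}$ for $k\ge0$. For each $j$ and each positive value taken by $\lfloor s_j(t)/\ell_k\rfloor$, pick one corresponding vector $v_j(t)$. Together with $0$, these vectors form a set $\Gamma_k\subseteq\Gamma$. It has at most $2^km/128$ nonzero elements, and every point of $\Gamma$ is within the distance $\ell_k$ of it in the norm $\|\cdot\|_1$.

For $k\ge1$ and $v\in\Gamma_k$, let $\pi_kv$ be a nearest point of $\Gamma_{k-1}$, so that $\pi_k0=0$. Then $\|v-\pi_kv\|_2^2\le2\|v-\pi_kv\|_1\le2\ell_{k-1}$. Fix $k_*$ with $\ell_{k_*}\le1$. Apply Proposition \ref{pLM} to the following vectors:
\begin{itemize}
\item $c$ and the nonzero elements of $\Gamma_0$, with $\lambda=0$;
\item $v-\pi_kv$ for $v\in\Gamma_k\setminus\{0\}$ and $1\le k\le k_*$, with $\lambda=4\sqrt{2k}$.
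\end{itemize}
This is allowed because
$$1+\frac m{128}\sum_{k\ge0}(2e^{-2})^k\le1+\frac m{64}\le\frac m{16}.$$
We obtain $z$ with $\langle c,z\rangle=\langle c,y\rangle$. Given $v\in\Gamma$, approximate it by a point of $\Gamma_{k_*}$ and then apply $\pi_{k_*},\dots,\pi_1$. This gives
$$|\langle z-y,v\rangle|\le2\ell_{k_*}+\sum_{k\ge1}4\sqrt{2k}\,\sqrt{2\ell_{k-1}}\le C_0\sqrt L,$$
as required. $\hfill\Box$
\bigskip

\par\noindent\textit{Proof of Theorem \ref{tR}.} (a) We first pass to finite lists. Each component of a profile is the difference of its positive and negative variations. These are nondecreasing, right-continuous, bounded by $L$ and measurable in $y$. Apply the strong law of large numbers to their values and left limits at finitely many quantiles of their means, as in the proof of the Glivenko--Cantelli theorem. It follows that the average profile of $2^b$ independent samples from $p_n$ converges to $f_n(p_n)$ uniformly, almost surely, as $b\to\infty$. The average cost converges to $c_n(p_n)$.

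If $c_n$ is not almost surely constant, replace the first $\lfloor2^b/(2m)\rfloor$ samples by a fixed point whose cost is less than $c_n(p_n)$. In either case, for a large common $b$, we obtain for each $n$ a list of $2^b$ points with average cost at most $c_n(p_n)$ and average profile within $1/m$ of $f_n(p_n)$. Let $q_n$ be the uniform distribution on this list, and declare all indices $n$ \emph{live}.

Now perform the stages $i=b,b-1,\dots,1$. At the beginning of stage $i$, each live $q_n$ is uniform on a list of $2^i$ points. Split these lists into pairs $(y^+,y^-)$. There are at most $2^{i-1}m$ pairs. To each pair attach the difference of the two profiles, which belongs to ${\cal F}(2L)$, and the difference of the two costs. Starting from the zero vector, apply Lemma \ref{lPC} $2i$ times, each time to the coordinates which are not yet $\pm1$. Each pair receives a number $z\in[-1,1]$, and $|z|<1$ for at most $2^{i-1}m/4^i=2^{-i-1}m$ pairs.

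Give the points $y^\pm$ the weights $2^{-i}(1\pm z)$. The total cost does not increase, and the total profile changes by at most $2^{-i}\cdot2i\,C_0\sqrt{2L}$. If some pair of the index $n$ has $|z|<1$, then $n$ ceases to be live, and $q_n$ is not changed any more. The other live measures are now uniform on lists of $2^{i-1}$ points.

In total, at most $m\sum_{i\ge1}2^{-i-1}=m/2$ indices cease to be live, and the others end with Dirac measures. The total error is at most $1+4C_0\sqrt{2L}$.

(b) Apply (a) repeatedly to the measures which are not yet Dirac. None is left after $\lfloor\log_2m\rfloor+1$ applications. $\hfill\Box$
\bigskip

\par\noindent\textit{Proof of Theorem \ref{tD}.} (a) Let $(p^n)$ be feasible in problem (\ref{PR}) and have a finite cost. Put $B_\alpha:=B/(1-e^{-\alpha})$, which bounds the discounted cost of a safe strategy. Let $K$ be the least integer with
\begin{equation}\label{K}
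K\delta e^{-\alpha}\ge B_\alpha(1+1/\eta),
\end{equation}
and put $L:=2\kappa_K/(1-e^{-\alpha/2})$ and $D:=C_1\sqrt L\log_2(2N)$.

We switch a system to a safe strategy for two reasons: to remove slots with too many impulses, and to make room for the rounding error. Let $\zeta(\omega)\le\infty$ be the least $k$ such that $\omega$ has more than $K$ impulses in $[k,k+1)$. Put
$$Z(k):=\sum_np^n(\zeta\le k),\qquad F(k):=\min\left\{1,\ \frac{Z(k)+De^{\alpha(k+1)/2}}{\eta N}\right\},\quad k=0,1,\dots.$$
The function $F$ is nondecreasing. Let $k_1$ be the first $k$ with $F(k)=1$. Let ${\bf Y}_n$ consist of the pairs $(\omega,\xi)$, where $\omega$ is a strategy of system $n$ and $\xi\in\{0,\dots,k_1\}$. We take $\omega$ with the law $p^n$, and $\xi$ independent of it with the distribution function $F$. With $s:=\min\{\zeta(\omega),\xi\}$, define
$$\hat r^n(t):=\left\{\begin{array}{ll}r^n(\omega,t),&0\le t<s,\\ \bar r^n,&t\ge s,\end{array}\right.\qquad\hat{\cal V}^n:=\int_{[0,s)}e^{-\alpha t}c^n(\omega,dt)+B_\alpha e^{-\alpha s}.$$
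These are measurable functions of $(\omega,\xi)$. They bound from above the load and the cost of the strategy which follows $\omega$ on $[0,s)$ and a safe strategy from $x^-(s)$ afterwards.

As the profile of $(\omega,\xi)$ take $e^{-\alpha t/2}\hat r^n(t)\II\{t\ge0\}$. By (\ref{var}), its product with the indicator of $[k,k+1)$ has variation at most $(\kappa_K+J)e^{-\alpha k/2}\le2\kappa_Ke^{-\alpha k/2}$. Hence the profile belongs to ${\cal F}(L)$. By Theorem \ref{tR}(b), we can select one pair for each $n$ so that
\begin{equation}\label{sel}
\sum_n\hat{\cal V}^n\le\sum_n\EE\hat{\cal V}^n,\qquad\sum_n\hat r^n(t)\le\sum_n\EE\hat r^n(t)+De^{\alpha t/2},\quad t\ge0.
\end{equation}

Let us check (\ref{hard}). For $t\ge k_1$ we have $\sum_n\hat r^n(t)=\sum_n\bar r^n\le d$. Let $t\in[k,k+1)$ with $k<k_1$. If $\xi\le k$, then $\hat r^n(t)=\bar r^n$. Otherwise, $\hat r^n(t)\le r^n(\omega,t)+\II\{\zeta(\omega)\le k\}$. Consequently,
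$$\sum_n\EE\hat r^n(t)\le F(k)(d-\eta N)+(1-F(k))(d+Z(k))\le d-\eta NF(k)+Z(k)=d-De^{\alpha(k+1)/2}.$$
Together with (\ref{sel}), this shows that the selected strategies are feasible.

It remains to estimate their cost. If $\zeta<\infty$, the impulses of $\omega$ in $[\zeta,\zeta+1)$ are never applied. Therefore
$$\hat{\cal V}^n\le{\cal V}^n(\omega)-K\delta e^{-\alpha(\zeta+1)}+B_\alpha\big(e^{-\alpha\zeta}+e^{-\alpha\xi}\big).$$
Put $z:=\sum_n\int e^{-\alpha\zeta}dp^n=(1-e^{-\alpha})\sum_ke^{-\alpha k}Z(k)$. Then
$$N\,\EE e^{-\alpha\xi}=N(1-e^{-\alpha})\sum_{k\ge0}e^{-\alpha k}F(k)\le\frac{z+(1+e^{\alpha/2})D}\eta.$$
It follows that
$$\sum_n\EE\hat{\cal V}^n\le\sum_n\int{\cal V}^ndp^n+z\big[B_\alpha(1+1/\eta)-K\delta e^{-\alpha}\big]+\frac{B_\alpha(1+e^{\alpha/2})}\eta\,D.$$
The expression in the square brackets is nonpositive by (\ref{K}). Since $L$ is proportional to $J$ and $(p^n)$ was arbitrary, (a) is proved.

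(b) The spaces $\Omega^n$ are compact and metrizable. If $\omega\in\Omega^n$ has $\lim_it_i<\infty$, let the load and the running cost vanish from the time $\lim_it_i$ on. For such $\omega$, Condition \ref{c1}(a) gives ${\cal V}^n(\omega)=\infty$.

Along a sequence converging to $\omega$, the times $t_i$ converge, and so do the states $x_i$ with $t_i<\infty$. Hence the trajectories converge at each $t\in(t_i,t_{i+1})$. By Fatou's lemma, ${\cal V}^n(\omega)$ and $\int_Ie^{-\alpha t}r^n_j(\omega,t)dt$ are lower semicontinuous in $\omega$ for every interval $I$. Thus
$${\cal V}(p):=\sum_n\int{\cal V}^ndp^n,\qquad R_{j,I}(p):=\int_Ie^{-\alpha t}\Big(\sum_n\int r^n_j(\omega,t)p^n(d\omega)-d_j\Big)dt$$
are affine and lower semicontinuous on the compact convex set of $N$-tuples $p$ of probability measures.

Let $v:=val(\ref{DD})\in[0,\infty)$, and fix finitely many pairs $(j,I)$. The set of real vectors which dominate $({\cal V}(p),(R_{j,I}(p)))$ for some $p$ is nonempty, closed and convex. Suppose it does not contain $(v,0)$. Strict separation gives $\varepsilon>0$ and nonnegative $\lambda_0,\lambda_{j,I}$ such that
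$$\lambda_0{\cal V}(p)+\sum\lambda_{j,I}R_{j,I}(p)\ge\lambda_0v+\varepsilon\quad\mbox{whenever }{\cal V}(p)<\infty.$$
Since ${\cal V}\ge0$ and $v<\infty$, we may increase $\lambda_0$ slightly at the expense of halving $\varepsilon$, and so assume $\lambda_0>0$. Then the price $g_j:=\sum_I\lambda_{j,I}\II_I/\lambda_0$ satisfies $h(g)>v$, which is impossible.

By the finite intersection property, there is $p$ with ${\cal V}(p)\le v$ and $R_{j,I}(p)\le0$ for all $j$ and $I$. As its cost is finite, $p$ consists of mixtures. Its total mean load is right-continuous by the dominated convergence theorem, and hence does not exceed $d$ at any $t$. In view of (\ref{weak}), $p$ is optimal in problem (\ref{PR}), and $val(\ref{PR})=v$. $\hfill\Box$
\bigskip

\par\noindent\textit{Proof of Theorem \ref{tDlow}.} \textit{The system.} Let $\Sigma:=\{0,1,2\}^{\mathbb N}$ with the uniform product measure $\mu$, and put
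$$s_i(\sigma):=\sum_{j\ge1}\big((\sigma_j+i)\bmod3\big)3^{-j},\quad i=0,1,2.$$
Each $s_i$ is continuous and is uniformly distributed on $[0,1]$ under $\mu$.

The system is a store which may accept a contract with four deliveries. Its state is $(\tau,q,\sigma)\in[0,4]\times\{0,\dots,5\}\times\Sigma$. Here $\tau$ is a clock, $q$ counts the deliveries, the value $q=5$ means that the store is closed, and $\sigma$ determines the due dates. Initially $\tau=q=0$. In time $t$ the flow replaces $\tau$ by $\min\{\tau+t,4\}$. The action space is $\Sigma\cup\{\dagger\}$, with $\dagger$ isolated. The impulse $\dagger$ sets $q=5$. An impulse $a\in\Sigma$ replaces $q$ by $\min\{q+1,5\}$ and, if $q$ was $0$, also replaces $\sigma$ by $a$.

An impulse $a\in\Sigma$ is \emph{punctual} if $q=\tau=0$, or if $q\in\{1,2,3\}$ and $\tau=q-1+s_{q-1}(\sigma)$. A punctual impulse costs $e^\tau$, and every other impulse costs $5e^3$. Finally,
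$$C^g:=5e^3\,\II\{\tau>3,\ q\ne4\},\qquad r:=\tfrac14(q-\tau)^+\,\II\{q\le4\}.$$
The load is continuous, and the punctual state-action pairs form a closed set. So Conditions \ref{c1} and \ref{c3} hold. Applying $\dagger$ at once is a safe strategy with $\bar r^n=0$ and $B=10e^3$. Since $d>N/24$, Condition \ref{c2} holds as stated.

\textit{Reduction to counting.} Call a strategy \emph{successful} if it has exactly four impulses in $[0,3]$, all punctual. Such a strategy costs at least $4$. If $\sigma$ is its first action, then
\begin{equation}\label{saw}
4r(\omega,i+u)=1-u+\II\{s_i(\sigma)\le u\},\quad i=0,1,2,\quad0\le u<1.
\end{equation}
If it has no further impulses, it costs exactly $4$, and $4r(\omega,t)\le1$ for $t\ge3$.

The strategy without impulses has zero load and costs $5$. Every unsuccessful strategy costs at least $5$. Indeed, let $s\le\infty$ be the time of its first unpunctual impulse. If $s\le3$, this impulse alone contributes at least $5$. Otherwise $q<4$ on $(3,s)$, and the cost is at least $5e^3(e^{-3}-e^{-s})+5e^3e^{-s}=5$.

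Put $b:=4d=3^k/2$. Let each system, with probability $b/N$, apply just the four punctual impulses with $\sigma\sim\mu$, and otherwise apply none. By (\ref{saw}) these mixtures are feasible, so that $val(\ref{PR})\le5N-b$.

Now consider strategies satisfying (\ref{hard}). Let $m$ of them be successful, with the first actions $\sigma^1,\dots,\sigma^m$. The total cost is at least $5N-m$. Thus it suffices to show that $\Delta:=b-m\ge(k-1)/13$. By (\ref{saw}),
\begin{equation}\label{count}
m(1-u)+\#\{n\le m:s_i(\sigma^n)\le u\}\le b,\quad i=0,1,2,\quad0\le u<1.
\end{equation}
In particular, $\Delta\ge0$.

\textit{The discrepancy estimate.} Let $\nu$ be the counting measure of $\sigma^1,\dots,\sigma^m$, with multiplicities, minus $b\mu$. For a word $w$ of length $k$, let $P_i(w)$ be the set of those $\sigma$ for which $((\sigma_j+i)\bmod3)_{j\le k}$ strictly precedes $((w_j+i)\bmod3)_{j\le k}$ lexicographically. With $u:=\mu(P_i(w))<1$, we have $s_i\le u$ on $P_i(w)$. Hence (\ref{count}) gives
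\begin{equation}\label{pref}
\nu(P_i(w))\le\Delta(1-u)\le\Delta.
\end{equation}

We choose $w$ letter by letter. Let $\nu_j$ be the $\nu$-measure of the cylinder $w_1\dots w_j$. Then $\nu_0=-\Delta$, and $|\nu_j|\ge1/2$ for $j\le k$, because $b3^{-j}$ is half of an odd integer.

Given $w_1\dots w_{j-1}$, let $a_c$ be the $\nu$-measure of the cylinder $w_1\dots w_{j-1}c$, with $c$ taken modulo $3$. Put $D_c:=a_{c-1}-a_{c+1}$. Choose $w_j=c$ with the largest $D_c$, and denote this value by $\gamma_j$. The three numbers $D_c$ sum to zero, so that all of them lie in $[-2\gamma_j,\gamma_j]$. Since $3\nu_j-\nu_{j-1}=D_{c+1}-D_{c-1}$, we obtain
$$\gamma_j\ge|\nu_j|-\tfrac13|\nu_{j-1}|.$$
In the three orders $i=0,1,2$, the letter $c$ is preceded once by no letter, once by $c-1$ alone, and once by both $c-1$ and $c+1$. Therefore the sequences which first differ from $w$ at position $j$ contribute
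$$2a_{c-1}+a_{c+1}=\nu_{j-1}-\nu_j+\gamma_j$$
to $\sum_i\nu(P_i(w))$. Summing over $j$ and using (\ref{pref}), we get
$$3\Delta\ge\nu_0-\nu_k+|\nu_k|+\frac23\sum_{j=1}^{k-1}|\nu_j|-\frac13|\nu_0|\ge\frac{k-1}3-\frac43\Delta.$$
Hence $\Delta\ge(k-1)/13$. $\hfill\Box$
\bigskip

\par\noindent\textit{Proof of Theorem \ref{tA}.} Put $v:=val(\ref{DA})$ and $K:=\lceil B(1+1/\eta)/\delta\rceil$. Let $k_0$ be the least positive integer with $8^{k_0}\ge N$, so that $2^{k_0}\le2N^{1/3}$. Put
$$M:=2+\big(3+20C_1\sqrt{\kappa_{2K}}\big)2^{k_0}.$$
It suffices to show that
\begin{equation}\label{goal}
val(\ref{PA})\le v+BM/\eta+1+3B\,2^{k_0}.
\end{equation}
If $M>\eta N$, this is achieved by the safe strategies, whose average cost is at most $BN$. So we assume $M\le\eta N$.

\textit{Step 1: stationary mixtures.} A \emph{cycle} is a segment of integer length from a state to itself, with a finite cost and at most $K$ impulses in each slot. Steering segments and the slots of safe strategies have at most $B/\delta\le K$ impulses. Consider a strategy with a finite cost and at most $K$ impulses in each slot. It can be \emph{closed} into a cycle of any length $H\ge2$: take its segment on $[1,H)$ and append a steering segment from $x^-(H)$ to $x^-(1)$.

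Let ${\cal S}^n\subseteq\RR^{1+J}$ be the set of the pairs (average cost, average load) of the cycles of system $n$. Let $\cal S$ be the closure of $\sum_n{\rm conv}\,{\cal S}^n+\RR_+^{1+J}$. Closing the safe strategies and letting $H\to\infty$, we see that $(BN,d-\eta N)\in{\cal S}$.

We claim that $(v,d)\in{\cal S}$. Otherwise, there are $\varepsilon>0$, $g_0\ge0$ and $g\in\RR_+^J$ such that
\begin{equation}\label{sep}
g_0y_0+\langle g,y\rangle\ge g_0v+\langle g,d\rangle+\varepsilon\quad\mbox{for all }(y_0,y)\in{\cal S}.
\end{equation}
Substituting $(BN,d-\eta N)$ and using $v\ge0$, we get $g_0B>\eta\|g\|_1$. So we may assume that $g_0=1$ and $\|g\|_1\le B/\eta$.

Take any strategy of system $n$ for which the lower limit in the definition of $\rho^n(g)$ is finite. Replace each slot with more than $K$ impulses by a steering segment with the same end states. The priced cost of such a slot was more than $K\delta\ge B+\|g\|_1$, and so it does not increase. Closing the resulting strategy at length $H$ adds at most $B+\|g\|_1$ to its priced cost on $[0,H)$. Letting $H\to\infty$ along a suitable sequence, we conclude that the infimum of $y_0+\langle g,y\rangle$ over ${\cal S}^n$ is at most $\rho^n(g)$. Now (\ref{sep}) gives $\bar h(g)\ge v+\varepsilon$, a contradiction. The claim is proved.

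By convexity, $(v+BM/\eta,d-M)\in{\cal S}$. Hence there are finite mixtures of cycles, one for each system, with total average cost at most $v+BM/\eta+1$ and total average load at most $d-M+1$. Draw a cycle from the mixture of system $n$, repeat it periodically, and shift it in time by an amount uniformly distributed over its period. Denote the resulting law by $\pi^n$. Under $\pi^n$, the mean load and the mean cost rate are constant in time and equal to the averages just mentioned.

A \emph{path} of system $n$ is either one of these shifted periodic trajectories or one fixed safe strategy from $x^n_0$. Every path has at most $2K$ impulses in each slot.

\textit{Step 2: rounding at decreasing time scales.} A \emph{piece} consists of a system, an interval $I=[a,b)$ with integer end points, and a law on the paths of this system. It is \emph{pure} if the law is a Dirac measure. In a piece, a path has the cost $c(\cdot,I)$ and the profile $r\II_I$, which belongs to ${\cal F}(\kappa_{2K}(b-a))$ by (\ref{var}). A \emph{plan} partitions $[0,\infty)$ into pieces for each system. The positive left end points of the pieces are called \emph{cuts}. The load and the cost measure of a plan are the sums of the mean loads and of the mean cost measures of its pieces.

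In the initial plan, system $n$ is cut at the positive integers congruent to $n$ modulo $4^{k_0}$. At each integer there are at most $\lceil N/4^{k_0}\rceil\le2^{k_0}$ cuts. Put $\chi(t):=\min\{1,t/(4^{k_0}N)\}$. A piece which begins at $a$ uses $\pi^n$ with probability $\chi(a)$, and the safe path otherwise. Thus the first pieces are pure and safe. For each piece containing $t$, we have $|\chi(a)-\chi(t)|\le1/N$. So the load of this plan at time $t$ is at most
$$\chi(t)(d-M+1)+(1-\chi(t))(d-\eta N)+1\le d-M+2.$$
Its long-run average cost is at most $v+BM/\eta+1$.

We now perform the stages $k=k_0,k_0-1,\dots,1$. The following property holds at the beginning of stage $k$; it is clear for $k=k_0$.
\begin{quote}
Each non-pure piece has length at most $4^k$, and at most $8^k$ non-pure pieces begin in any one of the intervals $[i4^k,(i+1)4^k)$, $i=0,1,\dots$.
\end{quote}
The non-pure pieces which begin in the $i$-th interval form the $i$-th \emph{group}. They lie in $[i4^k,(i+2)4^k)$. In each group, apply Theorem \ref{tR}(a) five times, each time to the pieces which are not yet pure. At most $8^k/32$ pieces of the group remain non-pure.

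Each moment of time is covered by at most two groups, so the load of the plan changes by at most $10C_1\sqrt{\kappa_{2K}}\,2^k$. The cost of a group does not increase. Hence the new cost on $[0,T)$ is at most the old cost on $[0,T+2\cdot4^k)$, and the long-run average cost does not increase.

If $k=1$, no non-pure piece remains. If $k\ge2$, number the remaining non-pure pieces of each group by $l=1,2,\dots$. Cut the $l$-th of them at its interior integers congruent to $l$ modulo $4^{k-1}$, and let all its parts keep its law. This changes neither the load nor the cost of the plan. At each integer it creates at most
$$2\left\lceil\frac{8^k}{32\cdot4^{k-1}}\right\rceil\le2^k$$
cuts. The parts have length at most $4^{k-1}$. An interval $[i4^{k-1},(i+1)4^{k-1})$ meets at most two groups, and at most two parts of each old piece begin in it. So at most $4\cdot8^k/32=8^{k-1}$ non-pure pieces begin there, and the property holds for $k-1$.

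In the final plan all the pieces are pure. Its load is at most $d-M+2+20C_1\sqrt{\kappa_{2K}}\,2^{k_0}=d-3\cdot2^{k_0}$. At each integer it has at most $2^{k_0}+\sum_{k=2}^{k_0}2^k\le3\cdot2^{k_0}$ cuts.

\textit{Step 3: the strategies.} In a slot $[t,t+1)$, let system $n$ follow the path of its current piece, unless $t$ is one of its cuts. In the latter case, let it use a steering segment from its current state to the state $x^-(t+1)$ of the new path. The first piece is the safe strategy from $x^n_0$, so that, by induction on $t$, all these segments can be concatenated.

In each slot at most $3\cdot2^{k_0}$ systems are being steered. Each of them adds at most $1$ to each component of the load and at most $B$ to the cost. Therefore (\ref{hard}) and (\ref{goal}) hold. $\hfill\Box$
\bigskip

\par\noindent\textit{Proof of Theorem \ref{tAlow}.} \textit{The systems.} For large $N$, put
$$D:=\lfloor(N/\log N)^{1/3}\rfloor,\qquad M:=\lfloor2^{-32}N/D^2\rfloor,\qquad T:=\lceil4N\log_2N/M\rceil,\qquad S:=MT.$$
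Then $M\to\infty$, $T$ is of the order $D^2\log N$, and $4N\log_2N\le S\le5N\log_2N$.

The state space of each system consists of a circle of length $2T$ and an isolated point ``off'', which is the initial state. The flow rotates the circle at unit speed and leaves ``off'' fixed. An impulse moves the system to any chosen state and costs $1$. The circle is divided into $2S$ cells $[i/M,(i+1)/M)$.

Attach to cell $i$ of system $n$ a Bernoulli variable $\xi_{n,i}$ with mean $p:=1/(32M)$, all these variables being independent. A cell is \emph{armed} if the variables of the $M$ preceding cells vanish. The load $r^n$ equals $1$ on the armed cells with $\xi_{n,i}=1$, equals $1/2$ on the other cells, and equals $0$ at ``off''. Put $C^{g,n}:=1-r^n$ and $d:=N/4$.

An arc of length $1$ meets at most one cell with load $1$, so Condition \ref{c1} holds with $\delta=\kappa=1$. Switching off is safe, and one impulse suffices for steering. Hence Conditions \ref{c2} and \ref{c4} hold with $\bar r^n=0$, $B=2$ and $\eta=1/4$, for every realization of the variables.

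Staying off shows that $\rho^n(g)\le1$. Staying on the circle shows that $\rho^n(g)\le(1+g)/2$ for $g\le1$. Thus $val(\ref{DA})\le3N/4$. On the other hand, let $R(t)\le d$ be the total load of feasible strategies. Their cost in a window $I$ of length $T$ equals
$$\frac34NT+\int_I(d-R(t))dt+(\mbox{the number of impulses in }I).$$
Call the window \emph{cheap} if it contains at most $N/16$ impulses and the integral is less than $DT/2$. We shall show that, with positive probability, no feasible strategies have a cheap window. For such a realization,
$$val(\ref{PA})-val(\ref{DA})\ge\min\left\{\frac N{16T},\frac D2\right\}\ge c\,(N/\log N)^{1/3},$$
as required.

\textit{Consequences of a cheap window.} Let $\cal E$ be the event that $\sum_i\xi_{n,i}\le T/8$ for all $n$. Each of these sums has the mean $T/16$. By Chernoff's bound, $\cal E$ fails with probability at most $Ne^{-T/48}\to0$. On $\cal E$, each system has at most $S/8$ unarmed cells.

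Suppose $\cal E$ occurs and $[t_0,t_0+T)$ is a cheap window. Then $R(t)<d-D$ on less than a half of it. By Fubini's theorem, there is $u\in[0,1/M)$ such that $R(t)\in[d-D,d]$ at no fewer than $S/2$ of the \emph{sampling times} $t_0+u+i/M$, $0\le i<S$.

Record the position (a cell or ``off'') of each system at each sampling time, and call this table the \emph{itinerary}. From one sampling time to the next, a system advances by one cell or stays off, with at most $N/16$ exceptions in the whole table. The number of such tables is at most
$$(2S+1)^N\big(1+NS(2S+1)\big)^{N/16}\le N^{3N}.$$

Let $G$ be the set of the systems which begin on the circle and have no exceptions in the itinerary. At some sampling time, $R(t)\ge d-D\ge N/8$, so that at least $N/8$ systems are then on the circle. Hence $|G|\ge N/16$. Each system in $G$ visits $S$ distinct cells, at most $S/8$ of which are unarmed. So there are at most $S/4$ sampling times at which more than a half of $G$ is in unarmed cells.

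Call a sampling time \emph{good} if the total load belongs to $[d-D,d]$ and at least a half of $G$ is in armed cells. We have shown that there are at least $S/4$ good sampling times.

\textit{The union bound.} Fix one of the above tables with $|G|\ge N/16$. Whether a sampling time is good is determined by the table and the variables $\xi$. Let ${\cal G}_i$ be the $\sigma$-algebra generated by the following variables:
\begin{itemize}
\item all the variables of the systems outside $G$;
\item for each system in $G$, the variables of the $M$ cells preceding its first cell, and of the cells which it occupies at the sampling times $0,\dots,i-1$.
\end{itemize}
The number $m_i$ of the systems from $G$ which are in armed cells at the $i$-th sampling time is ${\cal G}_i$-measurable. Since $M+S\le2S$, the variables of the cells occupied by $G$ at that time are independent of ${\cal G}_i$. Therefore, given ${\cal G}_i$, the total load is a constant plus a half of a binomial variable with the parameters $m_i$ and $p$.

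The atoms of a binomial distribution do not exceed the reciprocal of its standard deviation. If $m_i\ge|G|/2\ge N/32$, they are thus at most $64\sqrt{M/N}$. So the conditional probability that the $i$-th sampling time is good is at most
$$(2D+1)\cdot64\sqrt{M/N}\le192\cdot2^{-16}<2^{-8}.$$
This event belongs to ${\cal G}_{i+1}$. Hence any given set of at least $S/4$ sampling times consists of good ones with probability at most $2^{-2S}$. There are at most $2^S$ such sets and at most $N^{3N}$ tables. Consequently, the probability that $\cal E$ occurs and a cheap window exists is at most $N^{3N}2^{-S}\le N^{-N}$. This completes the proof. $\hfill\Box$

\begin{thebibliography}{99}
\bibitem{anily} Anily, S. (1991). Multi-item replenishment and storage problem (MIRSP): heuristics and bounds. {\it Oper. Res.} {\bf 39}, 233--243.
\bibitem{ae} Aubin, J.-P. and Ekeland, I. (1976). Estimates of the duality gap in nonconvex optimization. {\it Math. Oper. Res.} {\bf 1}, 225--245.
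\bibitem{apz} Avrachenkov, K., Piunovskiy, A. and Zhang, Y. (2018). Impulsive control for G-AIMD dynamics with relaxed and hard constraints. arXiv:1803.07127.
\bibitem{blsp} Bertsekas, D., Lauer, G., Sandell, N. and Posbergh, T. (1983). Optimal short-term scheduling of large-scale power systems. {\it IEEE Trans. Automat. Control} {\bf 28}, 1--11.
\bibitem{bohus} Bohus, G. (1990). On the discrepancy of 3 permutations. {\it Random Structures Algorithms} {\bf 1}, 215--220.
\bibitem{blopw} Bonnans, J.F., Liu, K., Oudjane, N., Pfeiffer, L. and Wan, C. (2023). Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution. {\it SIAM J. Optim.} {\bf 33}.
\bibitem{epr} Eisenbrand, F., P\'alv\"olgyi, D. and Rothvo\ss, T. (2013). Bin packing via discrepancy of permutations. {\it ACM Trans. Algorithms} {\bf 9}.
\bibitem{franks} Franks, C. (2018). A simplified disproof of Beck's three permutations conjecture and an application to root-mean-squared discrepancy. arXiv:1811.01102.
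\bibitem{gqs} Gallego, G., Queyranne, M. and Simchi-Levi, D. (1996). Single resource multi-item inventory systems. {\it Oper. Res.} {\bf 44}, 580--595.
\bibitem{hong} Hong, Y., Zhang, X., Xie, Q., Chen, Y. and Wang, W. (2026). Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132.
\bibitem{kca} Kerdreux, T., Colin, I. and d'Aspremont, A. (2017). An approximate Shapley--Folkman theorem. arXiv:1712.08559.
\bibitem{lsv} Lov\'asz, L., Spencer, J. and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. {\it European J. Combin.} {\bf 7}, 151--160.
\bibitem{lm} Lovett, S. and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. {\it SIAM J. Comput.} {\bf 44}, 1573--1582. arXiv:1203.5747.
\bibitem{nnn} Newman, A., Neiman, O. and Nikolov, A. (2012). Beck's three permutations conjecture: a counterexample and some consequences. In {\it Proc. 53rd IEEE Symposium on Foundations of Computer Science}, 253--262.
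\bibitem{pz1} Piunovskiy, A. and Zhang, Y. (2019). Linear programming approach to optimal impulse control problems with functional constraints. arXiv:1910.01098.
\bibitem{pz} Piunovskiy, A. and Zhang, Y. (2025). Primal-dual programs for the constrained optimal impulse control: discounted model. arXiv:2504.18387.
\bibitem{sst} Spencer, J., Srinivasan, A. and Tetali, P. The discrepancy of permutation families. Manuscript.
\bibitem{ub} Udell, M. and Boyd, S. (2016). Bounding duality gap for separable problems with linear constraints. {\it Comput. Optim. Appl.} {\bf 64}, 355--378.
\bibitem{vuj} Vujanic, R., Mohajerin Esfahani, P., Goulart, P., Mari\'ethoz, S. and Morari, M. (2016). A decomposition method for large scale MILPs, with performance guarantees and a power system application. {\it Automatica} {\bf 67}, 144--156.
\bibitem{whittle} Whittle, P. (1988). Restless bandits: activity allocation in a changing world. {\it J. Appl. Probab.} {\bf 25A}, 287--298.
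\bibitem{zhw} Zhang, X., Hong, Y. and Wang, W. (2025). Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv preprint.
\end{thebibliography}

\end{document}
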